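# Online maximization of a monotone submodular function minus a modular function under noise with k-wise independent arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract**
Gong, Liu, Geng and Fang gave an online bicriteria algorithm for maximizing a monotone submodular function minus a modular function under ε-multiplicative noise. On $n$ elements, its guarantee is positive only when $\varepsilon<1/(2n)$. We ask how much randomness in the arrival order is needed to remove this restriction, allowing unlimited computation and unlimited queries on the arrived elements. Under a uniformly random order, every fixed $\varepsilon<1$ admits a constant ratio. Our main result is a lower bound showing that this needs almost full independence: if $\varepsilon n\to\infty$ and $k=o(n/\log n)$, there are $k$-wise independent arrival times under which no randomized algorithm has a constant bicriteria ratio. For fixed $\varepsilon\in(0,1)$, a constant ratio is possible if and only if $k=\Omega(n)$. For $k\ge 9\log_2 n$ and $1/k\le\varepsilon\le\frac13(k/n)^{1/3}$, the best coefficient of the submodular part, with coefficient 1 on the cost, is $(k/n)^{1/3}$ up to logarithmic factors.

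**Keywords** Submodular minus modular · Multiplicative noise · Online algorithm · Limited independence · Lower bound

## 1 Introduction

Let $G=\{1,\dots,n\}$. For $f:2^G\to\mathbb R$, write $f_A(B)=f(A\cup B)-f(A)$, and omit the braces around singletons. The function $f$ is *submodular* if $f_A(u)\ge f_B(u)$ whenever $A\subseteq B$ and $u\notin B$. It is *monotone* if all these marginal gains are non-negative, and *normalized* if $f(\emptyset)=0$. Throughout, $f$ has these three properties, $c$ is a non-negative modular cost, and the goal is to maximize $f(S)-c(S)$. The function $f$ is available only through an *ε-multiplicative noise version* $F$, which is an arbitrary fixed function with

$$(1-\varepsilon)f(S)\le F(S)\le(1+\varepsilon)f(S)\qquad\text{for all }S\subseteq G.$$

Gong et al. (2023) studied this objective in three settings. In the online unconstrained setting, each element must be accepted or rejected irrevocably when it arrives. Their Theorem 3 states that, in any arrival order, a threshold rule returns a set $S'$ with

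$$f(S')-c(S')\ge\frac{(1-\varepsilon-2\varepsilon n)(1-\varepsilon)}{2+2\varepsilon+4\varepsilon n}f(S^*)-c(S^*),\tag{1}$$

where $S^*$ is an optimal solution. Thus the oracle must become more accurate as the stream gets longer. A common remedy for such a difficulty is to assume a random order, and for the classical secretary problem a very weak form of randomness already suffices (Kesselheim et al. 2015). We show that a random order does remove the dependence on $\varepsilon n$, but that weak forms of randomness do not.

**The model** The instance $(f,c,F)$ is fixed in advance. Each element $u$ then receives an arrival time $\tau_u\in[0,1]$. For $2\le k\le n$, the distribution $\mathcal D$ of the times is *$k$-wise independent* if any $k$ of the times are independent and uniform on $[0,1]$. In particular, any $k$ elements arrive in uniformly random relative order, and $k=n$ is the usual random-order model.

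The algorithm knows $G$, $k$ and $\varepsilon$. When $u$ arrives, the algorithm sees $u$, $\tau_u$ and $c(u)$. It may evaluate $F$ on any subsets of the arrived elements, including $u$ and the rejected ones, and it then decides on $u$.

For $\alpha\in[0,1]$, an algorithm is *$(\alpha,\beta)$-bicriteria approximate under $\mathcal D$* if on every instance its output $S'$ satisfies

$$\mathbb E[f(S')-c(S')]\ge\alpha f(S^*)-\beta c(S^*).$$

Let $\alpha^*(n,k,\varepsilon,\beta)$ be the supremum of the values $\alpha$ that a single algorithm attains under all $k$-wise independent distributions.

**Our contribution** We prove three results for $\beta\ge1$.

1. For all $0\le\varepsilon<1$, we have $\alpha^*\ge\frac kn\cdot\frac{1-\varepsilon}{e(1+\varepsilon)}$ (Theorem 1). Hence the length of the stream plays no role under a uniformly random order. This is a short adaptation of a method of Kesselheim and Tönnis (2017).

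2. For all $1/n\le\varepsilon<1$, we have the impossibility result (Theorem 2)
$$\alpha^*\le20\left(\frac{\beta k}{n}\ln\frac{en}{\varepsilon k}+\frac{\beta\ln(e\varepsilon n)}{\varepsilon n}\right)^{1/3}.$$
It holds for partition matroid rank functions with equal costs, even if the algorithm knows $\mathcal D$. So the noise tolerance of order $1/n$ in (1) cannot be improved even when any $o(n/\log n)$ elements arrive in exactly uniform order.

3. If $9\log_2n\le k\le n/\beta$ and $\varepsilon\le\frac1{3\beta}(\beta k/n)^{1/3}$, then $\alpha^*=\Omega\big((\beta k/n)^{1/3}/\log n\big)$ (Theorem 3). If also $\varepsilon\ge1/k$, this matches the second result up to logarithmic factors.

Both algorithms use exhaustive search. They show what the available information permits, and we do not claim that they run in polynomial time.

## 2 Related work

**Submodular minus modular** With an exact oracle, the offline ratio $(1-e^{-1},1)$ goes back to Sviridenko et al. (2017), and Harshaw et al. (2019) obtained it by a distorted greedy rule. Nikolakaki et al. (2021) gave an online $(\frac12,1)$-approximation for every arrival order. The dependence on $k$ found here is therefore caused by the noise. The closest work to ours is Gong et al. (2023), whose online algorithm was later used for posted-price procurement by Deng et al. (2024).

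**Noise** Horel and Singer (2016) and Hassidim and Singer (2017) showed that adversarial noise $\varepsilon=n^{-1/2+\eta}$, for fixed $\eta>0$, can hide a planted solution from offline algorithms with polynomially many queries. We borrow the idea of a planted set. Their arguments bound the number of queries, whereas ours allows all queries on the arrived elements and applies as soon as $\varepsilon n$ is large. Recent positive results under bounded oracle errors include Aggarwal (2026), for matroid constraints.

**Random order and limited independence** Submodular secretary problems with an exact oracle were studied by, among others, Bateni et al. (2013), Kesselheim and Tönnis (2017) and Abdi et al. (2026). Kesselheim et al. (2015) initiated the study of weaker random orders. They proved that uniform order on triples suffices for a constant ratio in the classical secretary problem, and that a known matching algorithm can fail under limited independence. They also used error-correcting codes to construct arrival orders. Abdallah and Wajc (2026) found a need for nearly full independence in prophet inequalities, where the independence concerns the values. We know of no published bounds for the noisy problem under limited independence of the arrivals.

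**Techniques** Obtaining $k$-wise independence from linear codes is classical (Alon et al. 1986), and Lemma 5 is a list-recovery property of such a code. Truncated inclusion–exclusion is a standard tool for limited independence (Linial and Nisan 1990; Indyk 2001). Lemma 10 is a hypercontractive inequality of the kind studied by Ahlswede and Gács (1976). Combining solutions over a random partition is the idea behind randomized composable core-sets (Mirrokni and Zadimoghaddam 2015).

## 3 The bicriteria algorithm with nearly full independence under noise

This section gives a guarantee that depends on $n$ only through $k/n$. Following Kesselheim and Tönnis (2017), we accept an element if it belongs to an offline solution for the current prefix, and we analyze the process backwards. Here and in Section 5, ties between sets are broken by a fixed order on $2^G$.

For $1\le\ell\le k$ and $j\ge \ell$, put $w_j=\prod_{i=\ell}^{j-1}(1-1/i)$. The quantity $\frac1k\sum_{j=\ell}^kw_j$ is the success probability of the classical secretary rule that skips $\ell-1$ of $k$ candidates. For the best $\ell$ it is at least $1/e$ (Gilbert and Mosteller 1966). Fix this $\ell$.

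> **Algorithm 1** The prefix algorithm for $f-c$ under noise
>
> **Input:** $G$, $F$, $c$, $k$, $\varepsilon$. **Output:** Set $S'$.
>
> 1. Choose a uniformly random $k$-subset $G'\subseteq G$, and reject all elements outside it.
> 2. Let $u_j$ be the $j$th element of $G'$ to arrive, and let $P_j=\{u_1,\dots,u_j\}$. If $j<\ell$, reject $u_j$.
> 3. If $j\ge\ell$, let $O_j$ maximize $\frac{w_j}{1+\varepsilon}F(O)-c(O)$ over $O\subseteq P_j$. Accept $u_j$ if and only if $u_j\in O_j$.

We begin with a standard sampling fact.

**Lemma 1** *If a random set $X$ contains each element of a fixed set $T$ with probability at least $p$, then $\mathbb Ef(X)\ge pf(T)$.*

*Proof* Let $T_u=\{v\in T:v<u\}$. Monotonicity and submodularity give $f(X)\ge\sum_{u\in T\cap X}f_{T_u}(u)$. Take expectations and use $\sum_{u\in T}f_{T_u}(u)=f(T)$. □

**Lemma 2** *The output of Algorithm 1 satisfies*

$$\mathbb E[f(S')-c(S')]\ge\sum_{j=\ell}^k\frac1j\,\mathbb E[w_jf(O_j)-c(O_j)].$$

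*Proof* Let $S_{>j}=S'\cap\{u_{j+1},\dots,u_k\}$ and $a_j=\mathbb Ef(S_{>j})$. Fix $j\ge\ell$, and condition on $G'$ and $u_{j+1},\dots,u_k$. This determines $P_j$, $O_j$ and $S_{>j}$, while $u_j$ is uniform in $P_j$. Hence the expected cost paid for $u_j$ is $\mathbb Ec(O_j)/j$, and

$$a_{j-1}-a_j=\frac1j\,\mathbb E\sum_{u\in O_j}f_{S_{>j}}(u)\ge\frac{\mathbb Ef(O_j)-a_j}{j}.$$

Multiplying by $w_j$ gives $w_ja_{j-1}-w_{j+1}a_j\ge w_j\mathbb Ef(O_j)/j$. Sum over $j$, using $w_\ell=1$, $a_{\ell-1}=\mathbb Ef(S')$ and $a_k=0$. □

**Theorem 1** *Let $2\le k\le n$ and $0\le\varepsilon<1$. Under $k$-wise independent arrivals, Algorithm 1 satisfies, for every $T\subseteq G$,*

$$\mathbb E[f(S')-c(S')]\ge\frac kn\left(\frac{1-\varepsilon}{e(1+\varepsilon)}f(T)-c(T)\right).$$

*Proof* The choice of $O_j$ and the noise bounds give

$$w_jf(O_j)-c(O_j)\ge w_j\frac{1-\varepsilon}{1+\varepsilon}f(T\cap P_j)-c(T\cap P_j).$$

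The set $P_j$ is a uniform $j$-subset of $G$. By Lemma 1, the right side has expectation at least $\frac jn\big(w_j\frac{1-\varepsilon}{1+\varepsilon}f(T)-c(T)\big)$. Now apply Lemma 2 and $\sum_{j=\ell}^kw_j\ge k/e$. □

## 4 The lower bound with limited independence under noise

We now construct an oracle that conceals the worth of the element being decided. The difficulty is that $F$ is fixed before the order is drawn, so it must infer from the queried set alone which member arrived last. For a set of at most $k$ elements, all members are equally likely to be last.

We deal with this in two ways. We choose $f$ so that small sets carry no information. We also choose the arrival times so that a large set which arrives before time $1-\delta$ has few candidates for its last element, and the noise covers all these candidates at once.

Let $2\le k\le n$, $1/n\le\varepsilon<1$ and $\beta\ge1$. Define

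$$\sigma=\frac{en}{\varepsilon k},\qquad\Delta=\frac kn\ln\sigma+\frac{\ln(e\varepsilon n)}{\varepsilon n},\qquad\theta=(\beta\Delta)^{1/3}.$$

Our aim is to prove $\alpha\le20\theta$, so we may assume $\theta<1/20$. Let $\delta\in[2\theta,4\theta)$ and $Q\in[\sigma^2,2\sigma^2)$ be integer powers of 2. Put

$$K=\max\{k,1/\varepsilon\},\qquad L=\left\lceil\frac4\delta\ln\frac{en}K\right\rceil,\qquad b=\lceil\varepsilon k\rceil,\qquad m=\left\lceil\frac{40\Delta n}\delta\right\rceil.$$

**Lemma 3** *The number $\delta Q$ is a positive integer, and*

- (a) $8kL\le m$ *and* $Lb\le\varepsilon m$;
- (b) $3k\ln Q\le\delta m/4$ *and* $\ln(en/m)<\delta L/4$;
- (c) $n/(Qb)\le\delta$;
- (d) $m\le21\theta^2n/\beta<n$.

*Proof* We have $\sigma\ge e$ and $1>\delta\ge\Delta^{1/3}\ge k/n\ge1/\sigma$. Hence $\delta Q$ is a power of 2 that is at least 1. Also $n/(Qb)\le n/(\sigma^2\varepsilon k)\le1/\sigma$, which gives (c).

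Since $1\le\ln(en/K)\le\min\{\ln\sigma,\ln(e\varepsilon n)\}$, we have

$$L\left(k+\frac1\varepsilon\right)\le\frac5\delta\left(k+\frac1\varepsilon\right)\ln\frac{en}K\le\frac{5\Delta n}\delta\le\frac m8.$$

This gives (a). It also gives $m>K$, and hence the second part of (b). The first part follows from $3k\ln Q\le9k\ln\sigma\le9\Delta n$. Finally, $m\le41\Delta n/\delta$, $\Delta=\theta^3/\beta$ and $\delta\ge2\theta$ give (d). □

The arrival times come from a linear code over the field $\mathbb F_Q$.

**Lemma 4** *There are vectors $a_u\in\mathbb F_Q^{3k}$, $u\in G$, such that any $k$ of them are linearly independent, and every nonzero $s\in\mathbb F_Q^{3k}$ has $\langle s,a_u\rangle=0$ for fewer than $8k$ elements $u$.*

*Proof* Choose the vectors independently and uniformly. For $j\ge k$ we have $\binom nj\le(en/k)^j\le Q^{j/2}$. A union bound over nontrivial linear combinations shows that the first property fails with probability at most $\binom nkQ^kQ^{-3k}\le Q^{-3k/2}$. The second fails with probability at most $Q^{3k}\binom n{8k}Q^{-8k}\le Q^{-k}$. The sum is less than 1. □

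Fix such vectors. Given bijections $\phi_u:\mathbb F_Q\to\{1,\dots,Q\}$, define the *slot* of $u$ under the *seed* $s\in\mathbb F_Q^{3k}$ by

$$z_u(s)=\phi_u(\langle s,a_u\rangle).$$

Call $u$ *early* under $s$ if $z_u(s)\le(1-\delta)Q$.

**Lemma 5** *The bijections can be chosen so that, for every $A\subseteq G$ with $|A|\ge m$, fewer than $L$ seeds make all elements of $A$ early.*

*Proof* It suffices to treat $|A|=m$. Choose the bijections independently and uniformly. Fix $A$ and distinct seeds $s_1,\dots,s_L$, and let $d_u$ be the number of distinct values among $\langle s_1,a_u\rangle,\dots,\langle s_L,a_u\rangle$. Then $d_u$ is at least $L$ minus the number of pairs of seeds that agree at $u$. Each pair agrees at fewer than $8k$ elements, so Lemma 3(a) gives

$$\sum_{u\in A}d_u\ge mL-8k\binom L2\ge\frac{mL}2.$$

A random bijection sends $d_u$ given values into the first $(1-\delta)Q$ slots with probability at most $(1-\delta)^{d_u}$. So all of $A$ is early under all $L$ seeds with probability at most $e^{-\delta mL/2}$. By Lemma 3(b), the number of choices of $A$ and the seeds is at most

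$$(en/m)^mQ^{3kL}<e^{\delta mL/2}.$$

The union bound completes the proof. □

Fix such bijections. The distribution $\mathcal D$ draws a uniform seed $s$ and independent uniform numbers $\xi_u\in(0,1)$, and sets

$$\tau_u=\frac{z_u(s)-\xi_u}{Q}.$$

Call $u$ *protected* under $s$ if it is early and its slot contains at most $b$ elements of $G$.

**Lemma 6** *The distribution $\mathcal D$ is $k$-wise independent, and each element is protected with probability at least $1-2\delta$.*

*Proof* By linear independence, any $k$ of the values $\langle s,a_u\rangle$ are independent and uniform. The same then holds for the slots and for the times.

An element fails to be early with probability $\delta$. Since $k\ge2$, the expected number of other elements in its slot is less than $n/Q$. By Markov's inequality and Lemma 3(c), there are at least $b$ of them with probability at most $\delta$. □

Next we define the instances. For $S\subseteq G$, let

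$$H(S)=\{u\in S:\text{for some seed }s,\ u\text{ is protected under }s\text{ and }z_v(s)\le z_u(s)\text{ for all }v\in S\}.$$

This set does not depend on the seed actually drawn. Put $p=4\theta/\beta\in(0,1)$. For each $T\subseteq G$, define

$$\begin{aligned}
c(S)&=p|S|,\\
f^T(S)&=\min\{|S|,\ m+|S\cap T|\},\\
F^T(S)&=\min\{|S|,\ m+|(S\cap T)\setminus H(S)|\}.
\end{aligned}$$

Since $f^T(S)=|S\cap T|+\min\{|S\setminus T|,m\}$, the function $f^T$ is the rank function of a partition matroid.

**Lemma 7** *For all $S,T\subseteq G$, we have $(1-\varepsilon)f^T(S)\le F^T(S)\le f^T(S)$.*

*Proof* If $|S|\le m$, both functions equal $|S|$. Suppose $|S|>m$. A seed that puts an element into $H(S)$ makes all of $S$ early, so there are fewer than $L$ such seeds by Lemma 5. Each of them contributes only elements of the last slot that meets $S$, and this slot contains at most $b$ elements. Therefore

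$$0\le f^T(S)-F^T(S)\le|H(S)|\le Lb\le\varepsilon m\le\varepsilon f^T(S).$$

□

**Lemma 8** *Let $T$ contain each element independently with probability $p$, independently of the arrival times. Under $\mathcal D$, every online algorithm run on $(f^T,c,F^T)$ satisfies*

$$\mathbb E[f^T(S')-c(S')]\le m+2\delta pn.$$

*Proof* Condition on the seed, the times and the random bits of the algorithm. Let $u$ be protected, and consider a set $S$ queried before the decision on $u$. Either $u\notin S$, or $u$ is the last arrival in $S$, in which case $u\in H(S)$. In both cases $F^T(S)$ is determined by $T\setminus\{u\}$.

The costs do not depend on $T$. By induction over the queries, the decision on $u$ is therefore determined by $T\setminus\{u\}$. Thus, under our conditioning,

$$\Pr[u\in S'\cap T]=p\Pr[u\in S'].$$

For an unprotected element the left side is at most $p$. Summing over $u$, removing the conditioning and using Lemma 6, we get

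$$\mathbb E|S'\cap T|\le p\,\mathbb E|S'|+2\delta pn.$$

The claim follows from $f^T(S')\le m+|S'\cap T|$ and $c(S')=p|S'|$. □

Comparing this bound with the optimum gives the main theorem.

**Theorem 2** *Let $2\le k\le n$, $1/n\le\varepsilon<1$ and $\beta\ge1$. There is a $k$-wise independent distribution $\mathcal D$ such that every randomized online algorithm that is $(\alpha,\beta)$-bicriteria approximate under $\mathcal D$ has*

$$\alpha\le20\left(\frac{\beta k}n\ln\frac{en}{\varepsilon k}+\frac{\beta\ln(e\varepsilon n)}{\varepsilon n}\right)^{1/3}.$$

*This holds even if $f$ is a partition matroid rank function, all costs are equal, and the algorithm is told all arrival times in advance.*

*Proof* The claim is trivial if $\theta\ge1/20$ or $\alpha\le\beta p=4\theta$, so assume that neither holds. Since $0<p<1$, every optimal solution $S^*$ for $f^T-c$ contains $T$ and at most $m$ other elements. Hence $f^T(S^*)=|S^*|\ge|T|$, and

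$$\alpha f^T(S^*)-\beta c(S^*)=(\alpha-\beta p)|S^*|\ge(\alpha-\beta p)|T|.$$

By Lemma 7, the guarantee of the algorithm applies to every $T$. Average it over the random $T$ of Lemma 8, whose proof allows the algorithm to know the times. This gives $(\alpha-\beta p)pn\le m+2\delta pn$. By Lemma 3(d),

$$\alpha\le\beta p+\frac m{pn}+2\delta\le4\theta+\frac{21}4\theta+8\theta<20\theta.$$

□

**Corollary 1** *Fix $\beta\ge1$ and let $n\to\infty$.*

- (a) *If $\varepsilon<1$, $\varepsilon n\to\infty$ and $k=o(n/\log n)$, then $\alpha^*(n,k,\varepsilon,\beta)\to0$.*
- (b) *For fixed $\varepsilon\in(0,1)$, $\alpha^*(n,k,\varepsilon,\beta)$ is bounded away from zero if and only if $k=\Omega(n)$.*

*Proof* In (a), we eventually have $\ln\sigma\le\ln(en^2)$, so $\Delta\to0$. In (b), $\Delta\to0$ along any subsequence with $k/n\to0$, and the converse is Theorem 1. □

## 5 The bicriteria algorithm with limited independence under noise

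For $\beta=1$ and $\varepsilon\ge1/k$, Theorems 1 and 2 leave a gap between $k/n$ and roughly $(k/n)^{1/3}$. This section shows that the cube root is correct when the noise is not too large. Assume

$$n\ge2,\qquad\beta\ge1,\qquad9\log_2n\le k\le\frac n\beta,\qquad0\le\varepsilon\le\frac\gamma{3\beta},\quad\text{where }\gamma=\left(\frac{\beta k}n\right)^{1/3}.\tag{2}$$

These conditions force $n\ge k\ge50$. Put $r=\lceil1/\gamma\rceil$ and $g=\lceil4\beta r^2\rceil$, and define two levels of parameters:

$$\begin{aligned}
q_1&=\frac1{rg},&\delta_1&=\frac1{8\log_2n},&x_1&=40\beta r,\\
q_2&=\frac1g,&\delta_2&=\frac{\delta_1}r,&x_2&=160\beta r.
\end{aligned}$$

Since $1/\gamma\le r\le2/\gamma$ and $4\beta r^2\le g\le5\beta r^2$, we have, for $i=1,2$,

$$\frac{4n}k\le rg\le\frac{40n}k,\qquad q_i\le\frac14,\qquad\delta_iq_in\le\frac k{160},\qquad\varepsilon\le\min\left\{\frac13,\frac2{3\beta r}\right\}.\tag{3}$$

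A *$q$-sample* of a set keeps each element independently with probability $q$. Let

$$G_0=\{u\in G:F(u)\ge2x_2c(u)\},\qquad M=\max_{u\in G_0}f(u),$$

with $M=0$ if $G_0=\emptyset$. Note that $c(u)\le M$ for $u\in G_0$. For $R\subseteq G$, let $O_i(R)$ maximize $F(O)-x_ic(O)$ over $O\subseteq R\cap G_0$. This set can be computed once $R$ has arrived. Comparison with the empty set gives

$$c(O_i(R))\le\frac4{3x_i}f(O_i(R)).\tag{4}$$

The algorithm tests each late element against a fresh sample of the early ones. At level 2 this sample may have far more than $k$ elements. Limited independence will suffice because only a few elements of such a sample of $G$ would be late.

> **Algorithm 2** The two-level sampling algorithm for $f-c$ under noise
>
> **Input:** $G$, $F$, $c$, $k$, $\beta$. **Output:** Set $S'$.
>
> 1. Choose $(i,\rho)$ equal to $(2,1)$, $(1,q_2)$ or $(1,q_1)$, with probabilities $\frac1{125}$, $\frac{24}{125}$ and $\frac{100}{125}$, respectively.
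> 2. Reject every element of $P=\{u:\tau_u\le1-\delta_i\}$.
> 3. For each later arrival $u$, draw a fresh $\frac{q_i}{1-\delta_i}$-sample $R_u$ of $P$. If $u\in O_i(R_u\cup\{u\})$, accept $u$ with probability $\rho$. Otherwise reject it.

The analysis uses three probabilistic lemmas.

**Lemma 9** *Let $h\ge1$, and let $D$ be a random subset of a finite set $Z$ with $\Pr[B\subseteq D]=\delta^{|B|}$ for all $B\subseteq Z$ of size at most $h$. The total variation distance between $D$ and a $\delta$-sample of $Z$ is at most $(2\delta)^h\binom{|Z|}h$.*

*Proof* Let $z=|Z|$, and let $A\subseteq Z$ have size $j<h$. Expand $\Pr[D=A]$ by inclusion–exclusion over $Z\setminus A$. By the Bonferroni inequalities, it lies between the truncations at orders $h-j-1$ and $h-j$. These truncations are the same for both distributions, and they differ by $\binom{z-j}{h-j}\delta^h$. So the sets of size less than $h$ contribute at most

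$$\sum_{j<h}\binom zj\binom{z-j}{h-j}\delta^h=(2^h-1)\binom zh\delta^h$$

to the $\ell_1$ distance. Under either distribution, the remaining sets have total probability at most $\binom zh\delta^h$. The total variation distance is half the $\ell_1$ distance, which gives the bound. □

**Lemma 10** *Let $0<q\le\frac14$, $0<\delta\le\frac12$ and $t=1/(1-\delta)$. Let $P$ be a $(1-\delta)$-sample of a finite set $V$, and let $R$ be a $\frac q{1-\delta}$-sample of $P$. For every $\chi:2^V\to[0,\infty)$,*

$$\mathbb E\big[(\mathbb E[\chi(R)\mid P])^2\big]\le\big(\mathbb E\,\chi(R)^t\big)^{2/t}.$$

*Proof* First let $V=\{v\}$. We may assume $\mathbb E\chi(R)=1$. Put $d=\chi(\{v\})-\chi(\emptyset)$. The left side equals

$$1+\frac{\delta q^2d^2}{1-\delta}\le1+2\delta q^2d^2.$$

Pinsker's inequality gives

$$\mathbb E[\chi\ln\chi]\ge\tfrac12(\mathbb E|\chi-1|)^2=2q^2(1-q)^2d^2\ge q^2d^2.$$

Jensen's inequality for the probability measure with density $\chi$ gives $\mathbb E\chi^t\ge\exp((t-1)\mathbb E[\chi\ln\chi])$. Since $(t-1)/t=\delta$, the right side of the claim is at least $\exp(2\delta q^2d^2)$. This proves the case $|V|=1$.

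For $V=V'\cup\{v\}$ we use induction. The map $\chi\mapsto\mathbb E[\chi(R)\mid P]$ is the product of the corresponding maps $\Gamma_v$ and $\Gamma'$ for $\{v\}$ and $V'$. Write $P_v,R_v$ and $P',R'$ for the restrictions of $P,R$ to these two sets. Then

$$\|\Gamma_v\Gamma'\chi\|_2\le\Big\|\,\|\Gamma'\chi\|_{L^t(R_v)}\Big\|_{L^2(P')}\le\Big\|\,\|\Gamma'\chi\|_{L^2(P')}\Big\|_{L^t(R_v)}\le\|\chi\|_t.$$

The three steps use the one-element case, Minkowski's inequality with $t\le2$, and the induction hypothesis. □

**Lemma 11** (Calinescu et al. 2007; Agrawal et al. 2010) *Let $U$ be any random subset of $G$, and let $\widehat U$ contain each $u$ independently with probability $\Pr[u\in U]$. For every monotone normalized submodular $f$, we have $\mathbb Ef(\widehat U)\ge(1-e^{-1})\mathbb Ef(U)$.*

Define

$$y_u^{(i)}=\Pr[u\in O_i(R\cup\{u\})],\qquad R\text{ a }q_i\text{-sample of }G\setminus\{u\}.$$

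These numbers do not depend on the arrival times, and they vanish outside $G_0$. The next lemma compares the online output with any offline random set having these marginals, scaled by $\rho$.

**Lemma 12** *Condition on the choice of $(i,\rho)$ in Algorithm 2. Let $U$ be any random set with $\Pr[u\in U]=\rho y_u^{(i)}$ for all $u$. Under $k$-wise independent arrivals,*

$$\mathbb E[f(S')-c(S')]\ge\delta_i\left(\frac1{10}\mathbb Ef(U)-\mathbb Ec(U)-\frac{2M}{n^3}\right).$$

*Proof* Drop the index $i$. Call $u$ *late* if $\tau_u>1-\delta$, and let $\mathbb E_u$ denote expectation conditioned on this event. Let $\chi_u(R)$ be the indicator of $u\in O(R\cup\{u\})$. For late $u$, put $Y_u=\mathbb E[\chi_u(R_u)\mid P]$. Given the times, the late elements are accepted independently with probabilities $\rho Y_u$.

We first estimate two moments of $Y_u$. Let $Z_1,Z_2$ be $\frac q{1-\delta}$-samples of $G\setminus\{u\}$, independent of each other and of the times. Then

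$$\mathbb E_uY_u=\mathbb E_u\,\chi_u(Z_1\cap P),\qquad\mathbb E_uY_u^2=\mathbb E_u[\chi_u(Z_1\cap P)\chi_u(Z_2\cap P)].$$

For fixed $Z_1,Z_2$, both integrands are $\{0,1\}$-valued functions of the set of late elements in $Z=Z_1\cup Z_2$. Given that $u$ is late, the other times are $h$-wise independent, where $h=k-1\ge8\log_2n$. Each element belongs to $Z$ independently with probability at most $4q$. By Lemma 9 and (3), making the other times fully independent changes each moment by at most

$$(2\delta)^h\,\mathbb E\binom{|Z|}h\le(8\delta q)^h\binom nh\le\left(\frac{8e\delta qn}h\right)^h\le2^{-h}\le n^{-8}.$$

Under full independence the first moment is $y_u$, and Lemma 10 bounds the second by $y_u^{2-2\delta}$. Hence

$$|\mathbb E_uY_u-y_u|\le n^{-8},\qquad\mathbb E_uY_u^2\le y_u^{2-2\delta}+n^{-8}.\tag{5}$$

Only elements of $G_0$ are accepted, so the first inequality gives

$$\mathbb Ec(S')\le\delta\big(\mathbb Ec(U)+Mn^{-7}\big).\tag{6}$$

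Now suppose $y_u\ge n^{-4}$. Then $y_u^{-2\delta}\le n^{8\delta}\le2$, so (5) gives $\mathbb E_uY_u\ge\frac34y_u$ and $\mathbb E_uY_u^2\le3y_u^2$. For $Y\ge0$ and $y>0$ we have $\min\{Y,y\}\ge Y/2-Y^2/(16y)$. Therefore

$$\mathbb E_u\min\{Y_u,y_u\}\ge\frac3{16}y_u\ge\frac{y_u}6.\tag{7}$$

Take independent uniform numbers $\omega_u\in[0,1]$, independent of the times, and realize the output as $S'=\{u\text{ late}:\omega_u<\rho Y_u\}$. Put

$$\widehat U=\{u:\omega_u<\rho y_u\},\qquad W=\{u\in\widehat U:y_u\ge n^{-4}\}.$$

Conditioning on $W$ leaves the distribution of the times unchanged. For $u\in W$, it makes $\omega_u$ uniform on $[0,\rho y_u)$, still independent of the times. By (7),

$$\Pr[u\in S'\mid W]=\delta\,\mathbb E_u\min\{Y_u/y_u,1\}\ge\delta/6\qquad(u\in W).$$

Lemma 1, subadditivity of $f$ and Lemma 11 now yield

$$\mathbb Ef(S')\ge\frac\delta6\mathbb Ef(W)\ge\frac\delta6\big(\mathbb Ef(\widehat U)-Mn^{-3}\big)\ge\delta\left(\frac1{10}\mathbb Ef(U)-Mn^{-3}\right).$$

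Subtracting (6) proves the lemma. □

The noise enters through the following lemma. It is charged once for each part of a partition, instead of once for each element.

**Lemma 13** *Let $R_1,\dots,R_l$ be disjoint, let $U=\bigcup_jO_i(R_j)$, and let $A\subseteq G_0\cap\bigcup_jR_j$. Then*

$$f(A)\le f(U)+\frac32x_ic(A)+\frac2{\beta r}\sum_{j=1}^lf(O_i(R_j)).$$

*Proof* Put $O=O_i(R_j)$ and $A_j=A\cap R_j$. The optimality of $O$ gives

$$(1-\varepsilon)f(O\cup A_j)\le F(O\cup A_j)\le F(O)+x_ic(A_j)\le(1+\varepsilon)f(O)+x_ic(A_j).$$

By submodularity and (3),

$$f_U(A_j)\le f_O(A_j)\le\frac32x_ic(A_j)+\frac2{\beta r}f(O).$$

Sum over $j$ and use $f(A)\le f(U)+\sum_jf_U(A_j)$. □

It remains to combine the three choices in step 1. The possible loss of the first is covered by the gain of the second, and that of the second by the gain of the third.

**Theorem 3** *Assume (2). Under $k$-wise independent arrivals, Algorithm 2 satisfies, for every $T\subseteq G$,*

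$$\mathbb E[f(S')-c(S')]\ge\frac{(\beta k/n)^{1/3}}{20000\log_2n}f(T)-\beta c(T).$$

*Proof* Assign each element of $G$ independently and uniformly to one of the sets $R_{jl}$, where $1\le j\le g$ and $1\le l\le r$. Put $R_j=\bigcup_lR_{jl}$. Each $R_{jl}$ is a $q_1$-sample of $G$, and each $R_j$ is a $q_2$-sample. Define

$$\nu_1=\mathbb Ef(O_1(R_{11})),\qquad\nu_2=\mathbb Ef(O_2(R_1)).$$

If $R_{11}$ contains an element $u\in G_0$ with $f(u)=M$, then

$$F(O_1(R_{11}))\ge F(u)-x_1c(u)\ge F(u)/2\ge M/3,$$

and so $f(O_1(R_{11}))\ge M/4$. Thus $\nu_1\ge q_1M/4$. By (3) and $n\ge k\ge50$, the error term in Lemma 12 satisfies

$$\frac{2M}{n^3}\le\frac{320\nu_1}{kn^2}\le\frac{\nu_1}{300}.$$

Let $\Pi_1,\Pi_2,\Pi_3$ be the expected values of $f(S')-c(S')$ under the three choices.

*The choice $(2,1)$.* The set $U=\bigcup_jO_2(R_j)$ has marginals $y_u^{(2)}$. For $u\notin G_0$ we have $f(u)\le\frac32F(u)\le3x_2c(u)$. Combining this with Lemma 13 for $A=T\cap G_0$, and using $g\le5\beta r^2$, gives

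$$\mathbb Ef(U)\ge f(T)-480\beta r\,c(T)-10r\nu_2.$$

By (4), $\mathbb Ec(U)\le g\nu_2/(120\beta r)\le r\nu_2/24$. Since $\delta_2=\delta_1/r$, Lemma 12 yields

$$\frac{\Pi_1}{\delta_1}\ge\frac{f(T)}{10r}-48\beta c(T)-\frac{25}{24}\nu_2-\frac{\nu_1}{300}.\tag{8}$$

*The choice $(1,q_2)$.* The set $U=\bigcup_lO_1(R_{1l})$ has marginals $q_2y_u^{(1)}$. Apply Lemma 13 at level 1 to $A=O_2(R_1)$. By (4), $\frac32x_1c(A)\le\frac12f(A)$, so $\mathbb Ef(U)\ge\nu_2/2-2\nu_1$. Also $\mathbb Ec(U)\le\nu_1/30$ by (4). Hence

$$\frac{\Pi_2}{\delta_1}\ge\frac{\nu_2}{20}-\left(\frac15+\frac1{30}+\frac1{300}\right)\nu_1\ge\frac{\nu_2}{20}-\frac{\nu_1}4.\tag{9}$$

*The choice $(1,q_1)$.* The set $U=O_1(R_{11})$ has marginals $q_1y_u^{(1)}$, expected value $\nu_1$ and expected cost at most $\nu_1/30$. Hence

$$\frac{\Pi_3}{\delta_1}\ge\left(\frac1{10}-\frac1{30}-\frac1{300}\right)\nu_1\ge\frac{\nu_1}{16}.\tag{10}$$

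Add (8), (9) and (10) with weights $1$, $24$ and $100$. The resulting coefficients of $\nu_1$ and $\nu_2$ are positive, so

$$\mathbb E[f(S')-c(S')]=\frac{\Pi_1+24\Pi_2+100\Pi_3}{125}\ge\frac{\delta_1}{125}\left(\frac{f(T)}{10r}-48\beta c(T)\right).$$

The theorem follows from $r\le2/\gamma$ and $\delta_1=1/(8\log_2n)$. □

**Corollary 2** *If (2) holds and $\varepsilon\ge1/k$, then*

$$\frac1{20000\log_2n}\left(\frac{\beta k}n\right)^{1/3}\le\alpha^*(n,k,\varepsilon,\beta)\le20\left(\frac{2\beta k\ln(en)}n\right)^{1/3}.$$

*Proof* The left inequality is Theorem 3. When $\varepsilon k\ge1$, each term of $\Delta$ is at most $\frac kn\ln(en)$, so the right inequality follows from Theorem 2. □

For $\beta=1$, the interval $1/k\le\varepsilon\le\frac13(k/n)^{1/3}$ is nonempty exactly when $k\ge(27n)^{1/4}$. For example, if $\varepsilon=n^{-1/2}$ and $n$ is large, Corollary 2 applies to every $k$ with $\sqrt n\le k\le n$.

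## 6 Conclusions

We have examined how far randomness in the arrival order can improve the online guarantee (1). A uniformly random order gives the ratio $\big(\frac{1-\varepsilon}{e(1+\varepsilon)},1\big)$ when computation is unrestricted. Under $k$-wise independent arrivals with $k=o(n/\log n)$, a constant ratio still requires $\varepsilon=O(1/n)$. For fixed $\varepsilon\in(0,1)$, linear independence $k=\Omega(n)$ is necessary and sufficient. In the range of Corollary 2, the optimal coefficient is $(\beta k/n)^{1/3}$ within a factor $O(\log^{4/3}n)$.

We have not determined the optimal rate in general when $\varepsilon<1/k$ or when $\varepsilon$ exceeds the bound in (2). The exact logarithmic factors, and the corresponding trade-off for polynomial-time algorithms, are also not settled here.
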